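\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Short Proofs for Stationary Paths]{Stationarity as a Path Property: Short Proofs by Averaging over a Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
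Shen and Wirjanto introduced a set $A$ of real sequences and proved three theorems about it. Every stationary process has almost all of its paths in $A$. Membership in $A$ can be recognized from subsequences made of long intervals. Along a path in $A$, a sufficiently regular stationarity test of size $\alpha$ rejects with frequency at most $\alpha$. We give short proofs of all three. The main device is to close a finite segment into a circle and average over its rotations. This reduces the theorem on tests to a few lines, and shows that it holds for every path and every test, with an explicit bound for finite samples.
\end{abstract}

\maketitle

\section{Motivation}

A time series is usually observed once, so a verdict on its stationarity has to rest on one path. \cite{sw} took this as a reason to define a set $A$ of ``stationary'' paths. Their main result has two parts: $A$ carries every stationary process (their Theorem 3.1), and a test of size $\alpha$, moved along a path in $A$, rejects with frequency at most $\alpha$ (their Theorem 4.1). In the second part the critical region must be closed or have a negligible boundary. Their longest proof is that of Theorem 3.4, which describes $A$ in terms of subsequences called contractions. Numbers and comparisons here refer to the arXiv version of their paper.

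Two examples indicate why these results have short proofs.

\begin{example}
The path $x_j=j$ is not in $A$. However, its first $L$ terms form one period of a sawtooth, and a sawtooth with a uniformly random phase is stationary. Hence a test of size $\alpha$ rejects at most $\alpha L$ of the windows within these terms. The particular values $x_j$ played no role.
\end{example}

\begin{example}
Cut a sequence of zeros and ones into long blocks, and keep from each block as many terms as it has ones. The retained positions automatically have the same density as the ones. Yet blocks rich in ones receive more weight, so a persistent variation between blocks can be turned into a biased subsequence.
\end{example}

The first example already contains the proof of the theorem on tests. The original proof passes to a limiting process and approximates the acceptance region by finite unions of boxes, as in the portmanteau theorem. Both steps disappear, along with the hypotheses on the path and on the critical region. The second example gives the difficult half of the theorem on contractions. The original argument splits the process into a mixture, thins a family of level sets to a common density, and glues them while controlling that density at every time. In our construction the density needs no control. For the coverage theorem the gain is more modest. We keep the original reduction to ergodic processes, and replace the two arguments by contradiction with a direct argument valid in all dimensions.

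Several ingredients have a history. Periodic approximation of stationary laws appears in \cite{parthasarathy}, and wrapping a sample around a circle is the basis of the circular bootstrap of \cite{pr}. Shen and Wirjanto use a random phase in their Example 1.4, though not in their proofs. Our use of quantiles is the usual proof of the Glivenko--Cantelli theorem, which \cite{tucker} extended to stationary sequences. For the detection of ergodicity from moving averages along one orbit, see \cite{oxtoby} and \cite{furstenberg}. For countable alphabets, \citet[Theorem 8]{ad} prove the easier half of the theorem on contractions, for a wider class of subsequences, from the extremality of ergodic measures. The passage from moving windows to disjoint blocks in Lemma \ref{l:select} follows \citet[proof of Theorem 5]{alr} and \citet[Proposition 3.2 and Lemma 3.3]{glr}. We know of no earlier source for the choice of arcs in that lemma, or for the observation that the theorem on tests holds for all paths.

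Section 2 fixes the notation. Section 3 treats coverage and contractions. Section 4 treats tests and does not depend on Section 3. The three theorems keep their original numbers.

\section{Basic Set-up}

A \emph{path} is a real sequence $\bx=\{x_j\}_{j\in\N_0}$, and its \emph{windows} are the vectors $g_{k,j}(\bx)=(x_j,\dots,x_{j+k-1})$. We write $g_k=g_{k,0}$. The \emph{density} of $S\subseteq\N_0$ is the limit of $|S\cap[0,n)|/n$, when it exists, and the \emph{upper density} is the upper limit. The \emph{frequency} along $\bx$ of a set $\bI\subseteq\R^k$ is the density of
$$
S_k^{\bI}(\bx)=\{j\in\N_0: g_{k,j}(\bx)\in\bI\}.
$$
A \emph{box} is a product of finitely many open intervals, bounded or not, which we call its sides.

A path has \textbf{Property E} if every box that contains one of its windows has a frequency, and this frequency is positive. It has \textbf{Property T} if the frequency of $(-K,K)$ tends to $1$ as $K\to\infty$. The paths with both properties form the set $A_1$. A path $\bx$ \emph{induces} a stationary process $\bY$ if
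\begin{equation}\label{e:induce}
S_k^{\bI}(\bx)\text{ has density }P(g_k(\bY)\in\bI)
\quad\text{for all $k$ and all boxes }\bI\subseteq\R^k.
\end{equation}
The probabilities of boxes determine the law of $\bY$. Put
$$
A=\{\bx\in A_1:\ \bx\text{ induces an ergodic process}\}.
$$

One point needs care. Shen and Wirjanto attach a process to each $\bx\in A_1$ and use \eqref{e:induce} in their proofs. Properties E and T give a weak limit of the empirical distributions of the windows, but \eqref{e:induce} may fail at its atoms (Example \ref{ex:atom}). We therefore make their standing assumption explicit in Theorem \ref{t:contraction}. One may instead define the induced process as the weak limit, which exists throughout $A_1$. Our proofs cover that reading too, as explained at the end of Section 3.

We use two textbook results, both also used in the original proofs; see \citet[Chapter 10]{kallenberg}. The \emph{ergodic theorem} states that if $\bY$ is stationary and ergodic and $f:\R^k\to\R$ is bounded and measurable, then $m^{-1}\sum_{j<m}f(g_{k,j}(\bY))\to Ef(g_k(\bY))$ almost surely, and hence in $L^2$. The \emph{ergodic decomposition} states that the conditional law of a stationary real sequence, given its shift-invariant $\sigma$-field, is almost surely stationary and ergodic.

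\section{Coverage by $A$ and Its Description by Contractions}

We begin with the coverage theorem.

\begin{theorem}\label{t:coverage}
Every stationary process $\bX=\{X_j\}_{j\in\N_0}$ belongs to $A$ almost surely.
\end{theorem}

\begin{proof}
Suppose first that $\bX$ is ergodic. For $r\geq2$, cut the line at the quantiles $\inf\{t:P(X_0\leq t)\geq i/r\}$, $0<i<r$. This partitions $\R$ into finitely many \emph{$r$-cells}: the cut points, and open intervals of probability at most $1/r$ each. By the ergodic theorem and countable additivity, almost surely the following hold for all $k$ and $r$:
\begin{enumerate}
\item[(a)] each product of $k$ $r$-cells has frequency equal to its probability;
\item[(b)] no window lies in a box with rational endpoints and probability zero.
\end{enumerate}

Fix such a path and any box $\bI\subseteq\R^k$. For each side of $\bI$, at most two $r$-cells meet it without being contained in it, and these are open intervals. Thus $\bI$ lies between two finite unions of products of $r$-cells whose probabilities differ by at most $2k/r$. Applying (a) and letting $r\to\infty$, we see that the path induces $\bX$. In particular it has Property T. A window in $\bI$ lies in a box with rational endpoints inside $\bI$, so (b) gives Property E. Hence the path is in $A$.

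Quantiles are measurable functions of the law, so the countably many conditions (a) and (b) are jointly measurable in the path and the law. For general $\bX$ we can therefore apply the above to the conditional law in the ergodic decomposition, and integrate.
\end{proof}

The next theorem uses two notions from \cite{sw}.

\begin{definition}
A set $G\subseteq\N_0$ is an \textbf{asymptotically proportional contraction}, or briefly a \emph{contraction}, if it has positive density and is the union of successive disjoint finite intervals of integers whose lengths tend to infinity.
\end{definition}

\begin{definition}
The \textbf{contraction of a path} $\bx$ along such a set $G$ is the path $\bx'$ that lists the terms $x_j$, $j\in G$, in their original order.
\end{definition}

\begin{theorem}\label{t:contraction}
Let $\bx\in A_1$, with induced process $\bY$. Then $\bx\in A$ if and only if every contraction of $\bx$ also induces $\bY$.
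\end{theorem}

The proof rests on a lemma about sets of integers. For $S\subseteq\N_0$, write
$$
a_m(j)=\frac{|S\cap[j,j+m)|}{m}.
$$

\begin{lemma}\label{l:select}
Let $S$ have density $p>0$, and suppose that
$$
\liminf_{n\to\infty}\frac1n\sum_{j<n}a_m(j)^2>q\quad\text{for every }m\in\N.
$$
Then there is a contraction $G$ of density $p$ such that $S\cap G$ has upper density at least $q$.
\end{lemma}

\begin{proof}
We first cut $\N_0$ into consecutive blocks $B_1,B_2,\dots$. With $\ell_i=|B_i|$, $s_i=|S\cap B_i|$ and $n_t=\ell_1+\dots+\ell_t$, we want
\begin{equation}\label{e:blocks}
\sum_{i\leq t}\frac{s_i^2}{\ell_i}>qn_t
\end{equation}
for infinitely many $t$. At stage $m=1,2,\dots$, choose a residue class modulo $m$ along which the averages of $a_m(j)^2$ have upper limit greater than $q$. One exists by the hypothesis. Append one block, of length in $[m,2m)$, so that the next block starts in this class. Then append blocks of length $m$ until \eqref{e:blocks} holds. This takes finitely many steps, because the block $[j,j+m)$ adds $m\,a_m(j)^2$ to the left side and $mq$ to the right. During stage $m$ we have $m\leq\ell_t<2m$ and $n_t\geq1+\dots+m$. Hence $\ell_t\to\infty$ and $\ell_t/n_t\to0$.

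Now close each $B_i$ into a circle. A uniformly rotated arc of $s_i$ points covers each point with probability $s_i/\ell_i$, so some such arc contains at least $s_i^2/\ell_i$ points of $S$. This arc consists of at most two intervals of $B_i$. Discard those shorter than $\sqrt{\ell_i}$, and let $G$ be the union over $i$ of the intervals that remain. Their lengths tend to infinity, and the first $t$ blocks lose at most $2\sum_{i\leq t}\sqrt{\ell_i}=o(n_t)$ points by discarding. Therefore
$$
|G\cap[0,n_t)|=\sum_{i\leq t}s_i+o(n_t),\qquad
|S\cap G\cap[0,n_t)|\geq\sum_{i\leq t}\frac{s_i^2}{\ell_i}-o(n_t).
$$
Since $\ell_t/n_t\to0$, the first relation shows that $G$ has density $p$. The second, together with \eqref{e:blocks}, gives the bound for $S\cap G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:contraction}]
For a box $\bI\subseteq\R^k$, put
$$
S=S_k^{\bI}(\bx),\qquad p=P(g_k(\bY)\in\bI),\qquad
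M_m=\frac1m\sum_{i<m}\one_{\bI}(g_{k,i}(\bY)).
$$
Requiring two windows at a fixed distance to lie in $\bI$ amounts to requiring one longer window to lie in a box. So, on expanding the square, \eqref{e:induce} gives
\begin{equation}\label{e:moments}
\frac1n\sum_{j<n}a_m(j)\to p,\qquad
\frac1n\sum_{j<n}a_m(j)^2\to p^2+\Var M_m .
\end{equation}
If $G$ is a contraction of density $c$, only $o(n)$ of its intervals meet $[0,n)$. The window of $\bx'$ starting at the term $x_j$ equals $g_{k,j}(\bx)$ unless $j$ is among the last $k-1$ points of its interval. Consequently $\bI$ has frequency $p$ along $\bx'$ if and only if $S\cap G$ has density $cp$.

Suppose that $\bY$ is ergodic. Over any interval, the sums of $\one_S(j)$ and of $a_m(j)$ differ by at most $m$. Over $G\cap[0,n)$ they thus differ by $o(n)$ for fixed $m$. By \eqref{e:moments} and the Cauchy--Schwarz inequality,
$$
\limsup_{n\to\infty}\frac1n\Big|\sum_{j\in G\cap[0,n)}(\one_S(j)-p)\Big|
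\leq\limsup_{n\to\infty}\frac1n\sum_{j<n}|a_m(j)-p|
\leq\sqrt{\Var M_m}.
$$
The right side tends to $0$ as $m\to\infty$, by the ergodic theorem. Hence $S\cap G$ has density $cp$ for every box, and $\bx'$ induces $\bY$.

Suppose instead that $\bY$ has a shift-invariant event $D$ with $0<P(D)<1$. Conditioning on $D$ changes the law of $\bY$, and hence the probability of some box $\bI$. For this box $\gamma:=\Cov(M_1,\one_D)\neq0$, and in particular $p>0$. Stationarity and invariance give $\Cov(M_m,\one_D)=\gamma$ for all $m$, so $\Var M_m\geq\gamma^2/\Var\one_D>\gamma^2$. By \eqref{e:moments}, Lemma \ref{l:select} applies with $q=p^2+\gamma^2$. It yields a contraction $G$ of density $c=p$ for which $S\cap G$ has upper density greater than $cp$. The corresponding $\bx'$ does not induce $\bY$.
\end{proof}

We return to the reading in which the induced process is a weak limit. This amounts to requiring \eqref{e:induce} only for boxes whose sides have no endpoint at an atom of $Y_0$. These boxes determine the law of $\bY$, and they are closed under the intersections used for \eqref{e:moments}. The same proof therefore shows, for every $\bx\in A_1$, that its weak limit is ergodic if and only if all its contractions have that weak limit. Theorem \ref{t:coverage} remains true because $A$ only grows, and Theorem \ref{t:testing} below holds for all paths. The following example, which is not needed for any proof, shows that the two readings must be kept apart.

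\begin{example}\label{ex:atom}
Take independent variables that equal $0$ with probability $1/2$ and are otherwise uniform on $(-1,1)$. Let $\bz\in A$ be a path with values in $(-1,1)$ that induces this process. Form $\bx$ by replacing each $z_j=0$ with $(-1)^{\lfloor\sqrt j\rfloor}/(j+2)$. The two signs define contractions $G^+$ and $G^-$ of density $1/2$.

Fix a box. Outside a set of positions of density zero, whether a window of $\bx$ lies in it is decided by the sign and by whether the window of $\bz$ lies in a certain finite Boolean combination of boxes. Theorem \ref{t:contraction}, applied to $\bz$, thus shows that the box has a frequency along $\bx$. If the box meets $(-1,1)^k$, the unaltered windows make this frequency positive. Hence $\bx\in A_1$.

For $0<\epsilon\leq1$, the interval $(0,\epsilon)$ has frequency $(1+\epsilon)/4$. This does not vanish as $\epsilon\downarrow0$, so no process satisfies \eqref{e:induce} for all boxes. The weak limit is ergodic, since $x_j-z_j\to0$. Nevertheless $(0,1)$ has frequency $1/2$ along $\bx$ and $3/4$ after contraction along $G^+$.
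\end{example}

\section{Results of Stationarity Tests Applied to Arbitrary Paths}

A stationarity test $T$ with sample size $n$ is given by a Borel critical region $C_T\subseteq\R^n$. As in \cite{sw}, its \emph{size} is
$$
\alpha=\sup\{P(g_n(\bZ)\in C_T):\ \bZ\text{ is a stationary process}\}.
$$
Their Theorem 4.1 is the last assertion below, under the additional hypotheses that $\bx\in A$ and that $C_T$ is closed or has a boundary that is null for all stationary processes.

\begin{theorem}\label{t:testing}
Let $T$ be any stationarity test with sample size $n$ and size $\alpha$, and let $\bx$ be any path. Then, for every $N\in\N$,
$$
|\{0\leq i<N: g_{n,i}(\bx)\in C_T\}|\leq\alpha(N+n-1).
$$
In particular, $\{i\in\N_0:g_{n,i}(\bx)\in C_T\}$ has upper density at most $\alpha$.
\end{theorem}

\begin{proof}
Put $L=N+n-1$, let $U$ be uniform on $\{0,\dots,L-1\}$, and define $Z_j=x_{(U+j)\bmod L}$ for $j\in\mathbb Z$. The process $\bZ$ is stationary, because $(U+1)\bmod L$ is again uniform. If $U=i<N$, then $g_n(\bZ)=g_{n,i}(\bx)$. Hence
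\[
\alpha\geq P(g_n(\bZ)\in C_T)\geq\frac1L\,|\{0\leq i<N: g_{n,i}(\bx)\in C_T\}|.\qedhere
\]
\end{proof}

The corollary on asymptotic size in \cite{sw} follows for all paths as well: if tests $T_n$ have sizes tending to $\alpha$, then for each $\epsilon>0$ and all large $n$ the rejections of $T_n$ have upper density below $\alpha+\epsilon$.

The proof also affects the interpretation of the theorem. A bound that every path satisfies cannot show that $A$ is small. The path starts to matter when the null hypothesis is a narrower class of stationary processes, which need not contain the periodic ones. Shen and Wirjanto remark that their conclusion survives in that setting if the induced process belongs to the class. For completeness we record this variant. The argument is a condensed form of theirs.

\begin{proposition}
Suppose that $\bx$ induces $\bY$, and let $Q$ be the law of $g_n(\bY)$. Let $C\subseteq\R^n$ be a Borel set with $Q(C)\leq\alpha$ which is closed or has a $Q$-null boundary. Then $\{i\in\N_0:g_{n,i}(\bx)\in C\}$ has upper density at most $\alpha$.
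\end{proposition}

\begin{proof}
Write the open set $\R^n\setminus\overline C$ as a union of boxes $\bI_1,\bI_2,\dots$. Under the weak reading, choose their endpoints away from the atoms of $Y_0$. By inclusion--exclusion and \eqref{e:induce}, the set $J_r=\bI_1\cup\dots\cup\bI_r$ has frequency $Q(J_r)$. The upper density in question is therefore at most $1-Q(J_r)$, which decreases to $Q(\overline C)=Q(C)\leq\alpha$.
\end{proof}

\end{document}
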